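# A Geometric Condition That Bounds the Critical Loads of a Uniformly Compressed Plate on a Rigid Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buckled states of a thin elastic plate resting on a flat rigid support can branch from the flat state only at the eigenvalues of a complementarity problem in Hilbert space. These critical loads are studied for a plate with smooth boundary under uniform compression, with the edge divided arbitrarily into clamped and simply supported parts. They are shown to form a bounded set, unless the edge contains a set of positive length of strictly concave points whose normal chords are perpendicular to the edge at both ends. Above the bound, the problem has no nonzero feasible vector. The result covers all smooth convex plates and all simply connected plates with analytic boundary. A clamped plate that is $C^\infty$-close to a disk has exactly one critical load, whereas every clamped circular annulus has an unbounded sequence of them. An application to global branches of post-critical states is given.

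**Key Words.** Complementarity problems, eigenvalues of variational inequalities, thin elastic plates, unilateral conditions, critical loads, post-critical equilibrium states.

## 1. Introduction

Let $\Omega$ be a bounded connected open subset of $\mathbb R^2$ with $C^\infty$ boundary $\gamma$, and let $E$ be a closed subspace of $H^2(\Omega)$ such that

$$H_0^2(\Omega)\subset E\subset H^2(\Omega)\cap H_0^1(\Omega).$$

This allows the plate $\Omega$ to be clamped on one part of $\gamma$ and simply supported on the rest. We call the plate clamped if $E=H_0^2(\Omega)$. Given a Poisson ratio $\sigma\in[0,1)$, define the inner product of $E$ and the compact operator $L$ of uniform compression by

$$\langle u,z\rangle=\int_\Omega[\sigma\Delta u\,\Delta z+(1-\sigma)D^2u:D^2z]\,dx,\qquad \langle Lu,z\rangle=\int_\Omega\nabla u\cdot\nabla z\,dx.$$

Let $K=\{z\in E\mid z\ge0\}$, with dual cone $K^*$. The equilibrium states under a load of intensity $\lambda$ solve the nonlinear complementarity problem

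$$w\in K,\qquad w-\lambda Lw+C(w)\in K^*,\qquad\langle w,w-\lambda Lw+C(w)\rangle=0,\tag{1}$$

where the cubic operator $C$ accounts for stretching. We call $\lambda>0$ a *critical load* if the problem

$$u\in K,\qquad u-\lambda Lu\in K^*,\qquad\langle u,u-\lambda Lu\rangle=0\tag{2}$$

has a nonzero solution, called a *mode*. The set of critical loads is denoted by $\Sigma$.

Cottle and Yao (Ref. 1) applied their theory of pseudo-monotone complementarity problems to (1). The flat state $w=0$ is always a solution, so their existence and uniqueness theorems do not locate the loads at which buckling occurs. For the least critical load and the existence of buckled states, see Isac and Théra (Ref. 2), Do (Ref. 3), and Miersemann (Ref. 4). Higher eigenvalues of variational inequalities have been sought by minimax, penalty, and degree methods; see Refs. 5–9. These works give sufficient conditions for further eigenvalues to exist. To our knowledge, they do not decide whether $\Sigma$ is unbounded for a plate clamped along its edge.

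Two comparisons suggest that it should be. Without the support, every plate has a sequence of critical loads tending to infinity. So does a clamped beam of unit length with the support present, since the modes $1-\cos2\pi Nx$ are nonnegative. We shall show that supported plates behave differently, apart from a narrow geometric exception.

Only feasibility is needed for this. A *$\lambda$-supersolution* is a function $u\in H^2(\Omega)\cap H_0^1(\Omega)$ such that

$$u\ge0,\qquad u\not\equiv0,\qquad\Delta^2u+\lambda\Delta u\ge0\ \text{ in the sense of distributions}.$$

Let $S(\Omega)$ be the set of $\lambda>0$ for which a $\lambda$-supersolution exists. A nonzero vector satisfying the first two conditions of (2) is a $\lambda$-supersolution. Hence $\Sigma\subset S(\Omega)$ for every choice of $E$ and $\sigma$.

Our main result, Theorem 3.2, concerns the points of $\gamma$ at which the curvature is negative and the inner normal next meets $\gamma$ at a right angle. If these points form a set of length zero, then $S(\Omega)$ is bounded. The reason is that, under a large load, nonnegativity forces a wave of the largest possible amplitude along the edge. Part of this wave must come from the concave part of the edge. It crosses the plate along the normals, and nonnegativity at the far edge prevents it from arriving obliquely.

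In Section 2, we determine the behavior of supersolutions near the edge. In Section 3, we prove the boundedness results. Section 4 shows that nearly circular clamped plates have a single critical load and that the geometric exception does occur. In Section 5, we apply the results to problem (1). Corners and nonuniform loads are not treated, and we do not claim that $\Sigma$ is finite whenever it is bounded.

## 2. Boundary Estimates for Supersolutions

For $s\in\gamma$, let $n(s)$ be the inner unit normal and $\kappa(s)$ the curvature, taken positive for a disk. Let $ds$ denote arc length and $d$ the distance to $\gamma$. Put

$$X(s,t)=s+t\,n(s),\qquad\omega(s,t)=1-\kappa(s)t.$$

Fix $\delta\in(0,1)$ such that $X$ is a diffeomorphism of $\gamma\times[0,4\delta]$ onto the collar $\{x\in\bar\Omega\mid d(x)\le4\delta\}$ and $1/2\le\omega\le2$ there. In the collar, $t=d$, $dx=\omega\,ds\,dt$, and $\Delta t=\omega_t/\omega$.

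We write

$$h=\lambda^{-1/2},\qquad p=2\pi h,\qquad P=\Delta+h^2\Delta^2.$$

For a $\lambda$-supersolution $u$, define

$$\nu(\varphi)=\int_\Omega(\varphi+h^2\Delta\varphi)\,\Delta u\,dx,\qquad\varphi\in H_0^2(\Omega).$$

On $C_0^\infty(\Omega)$, we have $\nu(\varphi)=\int uP\varphi\,dx$, and $\nu$ is a nonnegative measure. Every nonnegative element of $H_0^2(\Omega)$ is a limit of nonnegative test functions: cut off near $\gamma$, using Hardy's inequality, and mollify. Therefore

$$\nu(\varphi)\ge0,\qquad\text{for all }\varphi\in H_0^2(\Omega)\text{ with }\varphi\ge0.\tag{3}$$

Let $a\in C^\infty(\gamma)$ and $A=a(s)\omega^{-1/2}$. Since $2A_t+A\Delta t=0$, we have $\Delta(Af)=Af''+(\Delta A)f$ for every smooth $f=f(t)$. Applying $\Delta$ again gives

$$P(Af)=A(f''+h^2f'''')+(\Delta A)(f+2h^2f'')+h^2\big(A_1f'+(\Delta^2A)f\big),\tag{4}$$

where $A_1=2\partial_t\Delta A+\Delta A\,\Delta t$.

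In the lemmas of this section, we assume that $2p\le\delta$. The letter $c$ and the symbol $O(\cdot)$ involve constants that are independent of $h$ and $u$.

**Lemma 2.1.** Let $U\in H^2(0,4\delta)$ satisfy $U\ge0$, $U(0)=0$, and $\int_0^{4\delta}U\le1$. Suppose that $Y=U+h^2U''$ is convex on $(0,4\delta)$, and let $\beta=p^{-1}\int_0^pU$. Then $\beta\le c$ and

$$|U(t)-\beta(1-\cos(t/h))|\le c(t+\sqrt h),\qquad0\le t\le\delta,$$

where $c$ depends only on $\delta$.

**Proof.** For $0\le t\le3\delta$, let $M(t)=p^{-1}\int_t^{t+p}U$. Two integrations by parts give

$$M(t)=p^{-1}\int_0^p(1-\cos(\tau/h))\,Y(t+\tau)\,d\tau.\tag{5}$$

Thus $M$ is convex. Also

$$M'(t)=[U(t+p)-U(t)]/p,$$

so $M'(0)\ge0$. Since $M\ge0$ and $\int_0^{3\delta}M\le1$, it follows that

$$0\le M\le c,\qquad0\le M'\le c,\qquad\text{on }[0,2\delta].\tag{6}$$

In particular, $\beta=M(0)\le c$.

The weight in (5) is nonnegative with total mass one, and $Y'$ is nondecreasing. Hence

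$$0\le M'(t-p)\le Y'(t)\le M'(t)\le c,\qquad\text{for almost all }t\in(p,2\delta).$$

By (5) and (6), $Y(p)=M(p)+O(h)=\beta+O(h)$. Solving $U+h^2U''=Y$ on $[p,2\delta]$, we obtain numbers $b_1,b_2$ such that

$$\begin{aligned}U(t)&=Y(t)-\int_p^t\cos((t-\tau)/h)\,Y'(\tau)\,d\tau+b_1\cos(t/h)+b_2\sin(t/h)\\&=\beta+b_1\cos(t/h)+b_2\sin(t/h)+O(t).\end{aligned}$$

Since $U(p)=pM'(0)=O(h)$, we have $b_1=-\beta+O(h)$. Since $U\ge0$ on the full period $[p,2p]$, we have $(b_1^2+b_2^2)^{1/2}\le\beta+ch$. Therefore $b_2^2\le ch$, which proves the estimate for $t\ge p$. For $t\le p$, it follows from $U(t)=U(t+p)+O(h)$. $\square$

For a supersolution $u$ and $a\in C^\infty(\gamma)$, put

$$W_a(t)=\int_\gamma u(X(s,t))\,a(s)\,\omega^{1/2}\,ds,\qquad\beta(a)=p^{-1}\int_0^pW_a(t)\,dt.$$

The functional $a\mapsto\beta(a)$ is a nonnegative measure on $\gamma$.

**Lemma 2.2.** Let $u$ be a $\lambda$-supersolution with $\int_\Omega u=1$. Then $\beta(1)\le c$ and, for each $a\in C^\infty(\gamma)$,

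$$|W_a(t)-\beta(a)(1-\cos(t/h))|\le c_a(t+\sqrt h),\qquad0\le t\le\delta.\tag{7}$$

**Proof.** By linearity, we may assume that $a\ge0$. Then $W_a\in H^2(0,4\delta)$, $W_a\ge0$, $W_a(0)=0$, and $\int W_a\le c$. For nonnegative $f\in C_0^\infty(0,4\delta)$, relations (3) and (4) give

$$0\le\nu(Af)=\int\big[W_a(f''+h^2f'''')+g_0f+h^2g_1f'+h^2g_2f''\big]\,dt.\tag{8}$$

Each $g_i(t)$ is the integral over $\gamma$ of $u(X(s,t))$ against a smooth, uniformly bounded coefficient. So $g_i$ is continuous and $\int|g_i|\le c$. Define

$$R(t)=\int_0^t\Big[\Big(\tau-h\sin\frac\tau h\Big)g_0(t-\tau)-h^2\Big(1-\cos\frac\tau h\Big)g_1(t-\tau)+h\sin\frac\tau h\;g_2(t-\tau)\Big]d\tau.$$

The three kernels are bounded by $2\tau$, so $|R(t)|\le c_1t$. Moreover, $R\in C^2$ and, in the sense of distributions,

$$(R+h^2R'')''=g_0-h^2g_1'+h^2g_2''.$$

Let $U=W_a+R+c_1t$. By (8), $U+h^2U''$ is convex. Also $U\ge0$, $U(0)=0$, and $\int U\le c$. Hence Lemma 2.1 applies to a fixed multiple of $U$. Since $|U-W_a|\le2c_1t$, the result follows. $\square$

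The next lemma relates the measure $\beta$ to the curvature. Let $\alpha\in C^\infty(\gamma)$ be nonnegative and not identically zero. The Robin problem

$$-\Delta\psi=1\ \text{ in }\Omega,\qquad\psi_t=\tfrac12\alpha\psi\ \text{ on }\gamma\tag{9}$$

has the coercive form $\int_\Omega|\nabla\psi|^2+\frac12\int_\gamma\alpha\psi^2$. It therefore has a unique solution $\psi\in C^\infty(\bar\Omega)$. Testing with the negative part of $\psi$ shows that $\psi\ge0$.

**Lemma 2.3.** Let $u$ be a $\lambda$-supersolution with $\int_\Omega u=1$, and let $e=\frac12(\alpha-\kappa)\psi|_\gamma$. Then

$$\beta(e)\ge1-c\sqrt h.$$

**Proof.** Put $f(t)=(t-h\sin(t/h))/p$ for $0\le t\le p$ and $f(t)=1$ for $t\ge p$. Then $f$ is a nonnegative $C^2$ function with

$$f(0)=f'(0)=f''(0)=0.$$

On $(0,p)$, we have $f''+h^2f''''=0$ and $f^{(i)}=O(h^{-i})$.

Let $\varphi=\psi f(d)$ and $g=\varphi+h^2\Delta\varphi$. The function $g$ is continuous and piecewise smooth, and it vanishes on $\gamma$. As $t$ increases through $p$, the derivative $g_t$ jumps by $-h^2\psi f'''(p-)=-\psi/p$. By (3) and Green's formula,

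$$0\le\nu(\varphi)=\int_{d\ne p}uP\varphi\,dx-\frac1p\int_{d=p}u\psi\le\int_{d\ne p}uP\varphi\,dx.\tag{10}$$

Where $d>p$, we have $P\varphi=P\psi=-1$. In the collar, (9) and Taylor's formula give

$$\psi=\omega^{-1/2}\big(\psi(s,0)+te(s)\big)+\psi_1,$$

where $\psi_1$ is smooth and $\psi_1=O(t^2)$. For $t<p$, the derivatives of $\psi_1f$ of order $i\le4$ are $O(h^{2-i})$, so $P(\psi_1f)=O(1)$. Applying (4) to $f$ and to $tf$, we find that, for $t<p$,

$$P\varphi=\omega^{-1/2}e\,(2f'+4h^2f''')+O(1)=\frac2p\,\omega^{-1/2}e\,(1+\cos(t/h))+O(1).$$

By Lemma 2.2, $\int_{d<p}u\,dx\le ch$. Hence (10) and (7) yield

$$1-ch\le\frac2p\int_0^pW_e(t)(1+\cos(t/h))\,dt=\beta(e)+O(\sqrt h).\qquad\square$$

**Remark 2.1.** Eichmann and Schätzle (Ref. 10) analyzed the boundary layer of a clamped plate under high tension, which corresponds to $\lambda\to-\infty$. In that case, the layer decays away from the edge. Under compression it oscillates without decay, and the estimates above depend on the hypothesis $u\ge0$.

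## 3. Boundedness Results for Critical Loads

The convex case follows at once.

**Theorem 3.1.** If $\Omega$ is convex with $C^\infty$ boundary, then $S(\Omega)$ and $\Sigma$ are bounded.

**Proof.** Take $\alpha=\kappa$ in Lemma 2.3. Then $e=0$, so $1\le c\sqrt h$ whenever $\lambda\in S(\Omega)$ and $2p\le\delta$. $\square$

**Remark 3.1.** The bound depends only on $\delta$ and on bounds for finitely many derivatives of $\kappa$ and $\psi$. By the elliptic estimates for (9), it is uniform along any sequence of domains converging to a disk in the $C^\infty$ sense, from some index on.

We now turn to general domains. Let

$$\gamma_-=\{s\in\gamma\mid\kappa(s)<0\},\qquad\ell(s)=\min\{t>0\mid X(s,t)\in\gamma\}.$$

The segment from $s$ to $X(s,\ell(s))$ is the *normal chord* at $s$. We call it *tangential*, *perpendicular*, or *oblique* according as it meets $\gamma$ at its far end tangentially, at a right angle, or at some other angle. Put

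$$D(\Omega)=\{s\in\gamma_-\mid\text{the normal chord at }s\text{ is perpendicular}\}.$$

For the next three lemmas, suppose that $S(\Omega)$ is unbounded. Choose $\lambda_k$-supersolutions $u_k$ with $\lambda_k=h_k^{-2}\to\infty$ and $\int u_k=1$. We attach the index $k$ to the objects of Section 2. After passing to a subsequence, the measures $\beta_k$ converge weakly to a nonnegative measure $b$ on $\gamma$, and the measures $u_k\,dx$ converge vaguely to a nonnegative measure $v$ on $\Omega$.

For nonnegative $\varphi\in C_0^\infty(\Omega)$, we have

$$0\le\nu_k(\varphi)=\int u_k(\Delta\varphi+h_k^2\Delta^2\varphi)\,dx\longrightarrow\int\Delta\varphi\,dv.$$

Thus the measures $\nu_k$ are uniformly bounded on compact sets. Also $v$ is a nonnegative subharmonic distribution, and hence a locally bounded function.

**Lemma 3.1.** Let $\chi\in C_0^\infty(\Omega)$, and let $\theta$ be a smooth real function near the support of $\chi$.

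(i) If $|\nabla\theta|>1$, then $\int u_k\chi e^{i\theta/h_k}\,dx\to0$.

(ii) If $|\nabla\theta|\equiv1$, then $\int u_k(2\nabla\theta\cdot\nabla\chi+\chi\Delta\theta)e^{i\theta/h_k}\,dx\to0$.

**Proof.** The numbers $\int u_kP_k(\chi e^{i\theta/h_k})\,dx=\nu_k(\chi e^{i\theta/h_k})$ are bounded. Direct computation gives

$$h^2P(\chi e^{i\theta/h})=|\nabla\theta|^2(|\nabla\theta|^2-1)\chi e^{i\theta/h}+O(h).$$

Applying this with $\chi/[|\nabla\theta|^2(|\nabla\theta|^2-1)]$ in place of $\chi$ proves (i). If $|\nabla\theta|\equiv1$, then

$$hP(\chi e^{i\theta/h})=-i(2\nabla\theta\cdot\nabla\chi+\chi\Delta\theta)e^{i\theta/h}+O(h),$$

which proves (ii). $\square$

Let $I$ be an open subset of $\gamma$, and let $l\ge\delta$ be a continuous function on $I$. We call

$$V=\{(s,t)\mid s\in I,\ 0<t<l(s)\}$$

a *channel* if $X$ maps $V$ diffeomorphically onto an open subset of $\Omega$. We identify $V$ with its image. The relations $|\nabla t|=1$, $\Delta t=\omega_t/\omega$, and $dx=\omega\,ds\,dt$ hold throughout a channel. For $0<\varepsilon<\delta$, fix a nonnegative $\eta_\varepsilon\in C_0^\infty(0,\varepsilon)$ with integral one.

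**Lemma 3.2.** Let $V$ be a channel, let $\chi\in C_0^\infty(V)$, and let $a(s)=\int\chi(s,t)\,dt$. Then

$$\lim_{k\to\infty}\iint u_k\,\omega^{1/2}\chi\,e^{it/h_k}\,ds\,dt=-\frac12\int_\gamma a\,db.\tag{11}$$

Moreover, $b$ is absolutely continuous with respect to arc length.

**Proof.** The function

$$\zeta(s,t)=\int_0^t[\chi(s,\tau)-a(s)\eta_\varepsilon(\tau)]\,d\tau$$

belongs to $C_0^\infty(V)$. Lemma 3.1(ii), applied to $\theta=t$ and $\omega^{-1/2}\zeta$, gives

$$\iint u_k\,\omega^{1/2}\zeta_t\,e^{it/h_k}\,ds\,dt\to0.$$

Hence the integral in (11) differs by $o(1)$ from $\int W_{a,k}\,\eta_\varepsilon e^{it/h_k}\,dt$. By (7), the latter equals

$$\beta_k(a)\int\eta_\varepsilon(t)(1-\cos(t/h_k))e^{it/h_k}\,dt+O(\varepsilon+\sqrt{h_k}).$$

The last integral tends to $-1/2$. Letting $k\to\infty$ and then $\varepsilon\to0$ proves (11).

Now take $V=\gamma\times(0,\delta)$ and $\chi=a\eta_{\delta/2}$, with $a\in C^\infty(\gamma)$ arbitrary. Since $v$ is locally bounded, (11) gives

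$$\Big|\int a\,db\Big|\le2\iint v\,\omega^{1/2}|a|\,\eta_{\delta/2}\,ds\,dt\le c\int_\gamma|a|\,ds.\qquad\square$$

**Remark 3.2.** Lemmas 3.1 and 3.2 are weak forms of the eikonal and transport equations of geometrical optics. The next lemma uses the unilateral condition at the far edge to exclude oblique reflection.

**Lemma 3.3.** If $s_0\in\gamma_-$ and the normal chord at $s_0$ is oblique, then $b$ vanishes in a neighborhood of $s_0$.

**Proof.** By the implicit function theorem, $\ell$ is smooth on a short open arc $I\subset\gamma_-$ containing $s_0$. On the segment $\{s_0\}\times[0,\ell(s_0)]$, the map $X$ is injective and has Jacobian $\omega\ge1$. It is therefore a diffeomorphism near this segment. So, if $I$ is short enough,

$$V=\{(s,t)\mid s\in I,\ 0<t<\ell(s)\}$$

is a channel.

At the far end of the chord, $d_t=\nabla t\cdot\nabla d$ lies in $(-1,0)$. Shortening $I$ again, we find $r_0,c_0>0$ such that

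$$d<\delta\quad\text{and}\quad-1<d_t<-c_0\qquad\text{on }V_0=\{(s,t)\in V\mid t>\ell(s)-r_0\}.$$

On $V_0$, the coordinate $t$ is measured from $I$, while $d$ is the distance to the far edge.

Let $a\in C_0^\infty(I)$ and $\varepsilon<\min(\delta,c_0r_0)$. Define $\chi=a(s)\eta_\varepsilon(d)|d_t|$ on $V_0$ and $\chi=0$ on the rest of $V$. Then $\chi\in C_0^\infty(V)$ and $\int\chi\,dt=a$.

Let $G(\tau)=\sum_mG_me^{im\tau}$ be a smooth $2\pi$-periodic function with $G_1=0$, and put

$$Q_k=\iint u_k\,\omega^{1/2}\chi\,e^{it/h_k}G(d/h_k)\,ds\,dt.$$

For every integer $m\ne0,1$, we have

$$|\nabla(t+md)|^2=1+m(m+2d_t)>1\qquad\text{on }V_0.$$

By Lemma 3.1(i), the corresponding term of $Q_k$ tends to zero. Since $\sum|G_m|<\infty$ and $\int u_k=1$, we may pass to the limit term by term. Lemma 3.2 then gives

$$Q_k\to-\tfrac12G_0\int a\,db.$$

We next estimate $Q_k$ in the collar coordinates of the far edge. Since $u_k\ge0$ and $\omega\ge1$ on $V$,

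$$|Q_k|\le\max|a|\int_\Omega u_k\,\eta_\varepsilon(d)\,|G(d/h_k)|\,dx\le2\max|a|\int W_{1,k}(\tau)\,\eta_\varepsilon(\tau)\,|G(\tau/h_k)|\,d\tau.$$

Insert (7), let $k\to\infty$, and then let $\varepsilon\to0$. We obtain

$$|G_0|\,\Big|\int a\,db\Big|\le\frac2\pi\,b(\gamma)\max|a|\int_{-\pi}^{\pi}(1-\cos\tau)|G(\tau)|\,d\tau.\tag{12}$$

Finally, choose $\rho\in C_0^\infty(-1,1)$ with integral one. For $0<r<1$, let $G$ be the periodic function with

$$G(\tau)=r^{-2}e^{i\tau}\rho'(\tau/r),\qquad|\tau|\le\pi.$$

Then $G_1=0$. As $r\to0$, an integration by parts shows that $G_0\to-i/(2\pi)$, while the right side of (12) is $O(r)$. Hence $\int a\,db=0$. $\square$

We can now prove the main result.

**Theorem 3.2.** Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with $C^\infty$ boundary. If $D(\Omega)$ has length zero, then $S(\Omega)$ is bounded. Thus there exists $\Lambda<\infty$, depending only on $\Omega$, such that, for every choice of $E$ and $\sigma$ and every $\lambda>\Lambda$,

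$$u\in K\quad\text{and}\quad u-\lambda Lu\in K^*\qquad\text{imply}\qquad u=0.$$

In particular, $\Sigma\subset(0,\Lambda]$.

**Proof.** Suppose that $S(\Omega)$ is unbounded, and let $b$ be as above. The curvature is positive somewhere on the outer edge. So we can choose a smooth $\alpha\not\equiv0$ with $0\le\alpha\le\max(\kappa,0)$. The function $e$ of Lemma 2.3 is then nonpositive outside $\gamma_-$, and that lemma gives $\int e\,db\ge1$. Hence

$$b(\gamma_-)>0.\tag{13}$$

The map $X$ is a local diffeomorphism on $\gamma_-\times(0,\infty)$. The inverse image of $\gamma$ in this set is therefore a smooth one-dimensional manifold. If the normal chord at $s\in\gamma_-$ is tangential, then $s$ is a critical value of the projection $(s,t)\mapsto s$ on this manifold. By Sard's theorem, such points form a set of length zero.

The points of $\gamma_-$ with perpendicular chords form a set of length zero by hypothesis. Both sets are $b$-null by Lemma 3.2. The points of $\gamma_-$ with oblique chords form a $b$-null set by Lemma 3.3. Thus $b(\gamma_-)=0$, contrary to (13). $\square$

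**Corollary 3.1.** Suppose that $\gamma$ is real analytic and that $S(\Omega)$ is unbounded. Then $\Omega$ has a hole whose edge is a parallel curve of the outer edge. In particular, $S(\Omega)$ and $\Sigma$ are bounded for every simply connected plate with analytic boundary.

**Proof.** By Theorem 3.2, $D(\Omega)$ is uncountable, so it contains one of its accumulation points $s_0$. The function $\ell$ is analytic near $s_0$. Let $T$ be the unit tangent of $\gamma$, oriented with $\Omega$ on the left. Then

$$\frac{d}{ds}X(s,\ell(s))=\omega T(s)+\ell'(s)n(s).$$

So $\ell'$ vanishes at the points of $D(\Omega)$ near $s_0$. Hence $\ell$ equals a constant $\ell_0$ near $s_0$.

Let $\Gamma_0$ be the component of $\gamma$ containing $s_0$, and let $\Theta(s)=X(s,\ell_0)$. The points of $\Gamma_0$ having a neighborhood that $\Theta$ maps into $\gamma$ form a nonempty open set. This set is also closed, as one sees by composing $\Theta$ with a local analytic defining function of $\gamma$. Thus $\Theta$ maps $\Gamma_0$ into a component $\Gamma_1$ of $\gamma$.

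The identity $n\circ\Theta=-n$ holds near $s_0$, and hence on all of $\Gamma_0$. Therefore $X(\Theta(s),\ell_0)=s$. So $\Theta$ is an injective immersion, and thus a diffeomorphism onto $\Gamma_1$.

We have $\Theta'=\omega(s,\ell_0)T$, where the factor $\omega(s,\ell_0)$ never vanishes and is positive at $s_0$. Since $T\circ\Theta=-T$, the map $\Theta$ reverses orientation, and $\Gamma_0$ and $\Gamma_1$ have opposite turning numbers. The outer edge has turning number $1$, and the edge of each hole has turning number $-1$. The result follows. $\square$

**Corollary 3.2.** Under the hypotheses of Theorem 3.2, let $\lambda>\Lambda$. Then every nonzero $u\in H^2(\Omega)\cap H_0^1(\Omega)$ satisfying $\Delta^2u+\lambda\Delta u=0$ changes sign.

**Proof.** Otherwise, $u$ or $-u$ would be a $\lambda$-supersolution. $\square$

## 4. Results for Disks and Rings

Let $J_m$ and $Y_m$ denote the Bessel functions, and let $j=3.8317\ldots$ be the first positive zero of $J_1$. Put

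$$\lambda_1(\Omega)=\min\Big\{\int|\Delta u|^2\ \Big|\ u\in H_0^2(\Omega),\ \int|\nabla u|^2=1\Big\}.$$

By the last condition in (2), every critical load of a clamped plate is at least $\lambda_1(\Omega)$. For a disk of radius $R$, it is classical that $\lambda_1=j^2/R^2$. This eigenvalue is simple, with the positive eigenfunction $J_0(jr/R)-J_0(j)$.

**Theorem 4.1.** If $\Omega$ is a disk of radius $R$, then $\max S(\Omega)=j^2/R^2$. If the disk is clamped, then $\Sigma=\{j^2/R^2\}$.

**Proof.** By the preceding remarks and scaling, it suffices to show that there is no supersolution $u$ when $\lambda=1$ and $R>j$.

For $\rho>0$, the function

$$y(r)=\tfrac12\pi r\,[Y_0(\rho)J_1(r)-J_0(\rho)Y_1(r)]$$

satisfies

$$y''-y'/r+y=0,\qquad y(\rho)=1,\qquad y'(\rho)=0.$$

It oscillates with unbounded amplitude, and $y''(\rho)=-1$. So there is a first $r_1(\rho)>\rho$ at which $y=1$. Since $(y^2+y'^2)'=2y'^2/r$, we have $y'(r_1)>0$. Hence $r_1$ depends continuously on $\rho$.

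Fix $r\in(j,R)$ with $J_1(r)<0$. As $\rho\to0$, we have $y(r)\to+\infty$, so $r_1(\rho)<R$ for small $\rho$. Since $r_1(R)>R$, we can choose $\rho$ such that $r_1(\rho)=R$.

Define the radial function

$$\varphi(r)=\int_{\max(r,\rho)}^R\frac{1-y(\tau)}{\tau}\,d\tau.$$

It is of class $C^2$, belongs to $H_0^2(\Omega)$, and is positive in $\Omega$. The function $g=\varphi+\Delta\varphi$ is continuous and is constant for $r\le\rho$. It satisfies $rg'=-1$ on $(\rho,R)$ and $g(R)=y'(R)/R>0$.

Let $\bar u(r)$ be the circular mean of $u$. Since $\bar u\ge0$ and $\bar u(R)=0$, Green's formula gives

$$\nu(\varphi)=\int g\,\Delta u\,dx=2\pi\big[Rg(R)\bar u'(R)-\bar u(\rho)\big]\le0.$$

Every nonnegative test function is bounded by a multiple of $\varphi$. So (3) implies that $\nu=0$. Hence $\bar u$ is a smooth radial solution of $\Delta^2\bar u+\Delta\bar u=0$, that is, a nonzero multiple of $J_0(r)-J_0(R)$. But $J_0(j)<J_0(R)<J_0(0)$, so $\bar u$ changes sign. This is a contradiction. $\square$

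**Theorem 4.2.** There is a neighborhood of zero in $C^\infty(\mathbb R/2\pi\mathbb Z)$ such that, for each $\rho$ in it, the clamped plate $\Omega=\{r<1+\rho(\theta)\}$ has $\Sigma=\{\lambda_1(\Omega)\}$. Its mode is unique up to a positive factor.

**Proof.** Let $\rho_k\to0$ in $C^\infty$, with corresponding domains $\Omega_k$. Let $z$ be the positive first eigenfunction of the unit disk, normalized by $\int|\nabla z|^2=1$.

Transfer the linear eigenvalue problems to the disk by diffeomorphisms tending to the identity in $C^\infty$. The eigenvalues converge, so $\lambda_1(\Omega_k)\to j^2$ and $\lambda_1(\Omega_k)$ is simple for large $k$. By elliptic regularity, the normalized first eigenfunctions $z_k$, with suitable signs, converge to $z$ in $C^2$ up to the boundary. Since $z>0$ in the disk and $z_{rr}>0$ on its edge, we have $z_k>0$ in $\Omega_k$ for large $k$. Thus $z_k$ is a mode.

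Suppose that, for infinitely many $k$, there is a mode $u_k\ne z_k$ with $\int|\nabla u_k|^2=1$. Let $\mu_k=\int|\Delta u_k|^2$ be its critical load. By Remark 3.1, the $\mu_k$ are bounded. Extend $u_k$ by zero. Along a subsequence, $\mu_k\to\mu$ and $u_k\to u$, weakly in $H^2$ and strongly in $H^1$.

The limit $u$ is a $\mu$-supersolution on the disk and belongs to $H_0^2$. By Theorem 4.1,

$$\int|\Delta u|^2\le\mu\le j^2.$$

Hence $u=z$, and $\int\nabla u_k\cdot\nabla z_k\to1$. Since $z_k\in K$,

$$0\le\langle u_k-\mu_kLu_k,z_k\rangle=(\lambda_1(\Omega_k)-\mu_k)\int\nabla u_k\cdot\nabla z_k.$$

Therefore $\mu_k=\lambda_1(\Omega_k)$ for large $k$ in the subsequence. Then $u_k$ minimizes the Rayleigh quotient, so $u_k=z_k$. This is a contradiction. $\square$

The geometric hypothesis of Theorem 3.2 cannot be omitted.

**Theorem 4.3.** For every clamped circular annulus $\{R_0<r<R_1\}$ with $R_0>0$, the set $\Sigma$ is unbounded.

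**Proof.** We construct positive eigenfunctions of the unconstrained problem, which are modes of (2).

Write $J_0+iY_0=Me^{i\vartheta}$ with $M>0$. Let primes denote derivatives with respect to $x=\log r$. We use the classical relations (Ref. 11, Section 10.18)

$$M^2\vartheta'=\frac2\pi,\qquad M''=(\vartheta'^2-r^2)M,\qquad M^2=\frac2{\pi r}\Big(1-\frac1{8r^2}+O(r^{-4})\Big).$$

For large $x$, they give $r<\vartheta'<2r$. So $M$ is strictly convex there, with $M\to0$ and $M'\to0$.

Fix a large $x^*$. For $x_0\ge x^*$ and an integer $N\ge1$, define $x_N$ and $Z$ by

$$\vartheta(x_N)=\vartheta(x_0)+2\pi N,\qquad Z=M\cos(\vartheta-\vartheta(x_0)).$$

Then $Z''=-r^2Z$ and $Z\le M$, with tangency at $x_0$ and $x_N$. For $i=0,N$, let $I_i$ be the closed interval between consecutive zeros of $Z$ that contains $x_i$. The function $Z$ is strictly concave on $I_i$. If $x^*$ is large enough, then $|Z'|=2/(\pi M)>1$ at the ends of $I_i$, while $|M'|<1$ on $[x^*,\infty)$.

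Consequently, for $M'(x_0)\le m\le M'(x_N)$, the maximum

$$q_i(m)=\max_{x\in I_i}[Z(x)-mx]$$

is attained at a unique interior point $\xi_i$, where $Z''<0$. The function $q_0-q_N$ has derivative $\xi_N-\xi_0>0$. At $m=M'(x_0)$, strict convexity of $M$ gives

$$q_0(m)=M(x_0)-mx_0<M(x_N)-mx_N\le q_N(m).$$

Similarly, $q_0>q_N$ at $m=M'(x_N)$. So $q_0(m)=q_N(m)$ for exactly one $m$. By the implicit function theorem, the corresponding points $\xi_0,\xi_N$ depend continuously on $x_0$.

The line $mx+q_0(m)$ lies above $Z$ on $I_0\cup I_N$ and touches it only at $\xi_0$ and $\xi_N$. In particular, it is at least $M$ at $x_0$ and $x_N$. It is therefore strictly above $M$, and so above $Z$, between these two points. Hence

$$u=m\log r+q_0(m)-Z(\log r)$$

is positive for $r_0<r<r_N$, where $r_i=e^{\xi_i}$. It vanishes with its gradient on both circles, and it satisfies $\Delta^2u+\Delta u=0$.

Since $1<d\vartheta/dr<2$, we have

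$$(2N-1)\pi/2\le r_N-r_0\le(2N+1)\pi.$$

Thus $r_N/r_0\to1$ as $x_0\to\infty$ with $N$ fixed, and $r_N/r_0\to\infty$ as $N\to\infty$ with $x_0=x^*$. For every large $N$, we can therefore choose $x_0$ such that $r_N/r_0=R_1/R_0$. Rescaling gives the critical load $(r_N-r_0)^2/(R_1-R_0)^2$, which tends to infinity with $N$. $\square$

**Remark 4.1.** The unconstrained buckling problem for an annulus was studied by Buoso and Parini (Ref. 12), with emphasis on the first eigenvalue and the nodal domains of its eigenfunctions.

For feasibility, the exception in Corollary 3.1 occurs along every closed curve.

**Theorem 4.4.** Let $\Gamma$ be a smooth simple closed curve, and let $\Omega$ be the ring between $\Gamma$ and its inner parallel curve at distance $l$. If $l$ is sufficiently small, then $S(\Omega)$ is unbounded, and the supersolutions may be taken in $H_0^2(\Omega)$.

**Proof.** Use the coordinates $(s,t)$ based on $\Gamma$. Let $a>0$ be the principal periodic eigenfunction of

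$$a''+\tfrac14\kappa^2a=2\varepsilon a.$$

Testing the Rayleigh quotient with a constant shows that $\varepsilon>0$. For $A=a\omega^{-1/2}$, we have $\Delta A=a''+\kappa^2a/4$ at $t=0$. Hence $\Delta A\ge\varepsilon A$ on $\bar\Omega$ if $l$ is small.

Put $h=l/(2\pi N)$ and $u=A(1-\cos(t/h))$. Then $u\in H_0^2(\Omega)$ and $u\ge0$. By (4),

$$Pu-\varepsilon h^2\Delta u=(\Delta A)(1+\cos(t/h))-\varepsilon A\cos(t/h)+O(h)\ge\varepsilon A+O(h).$$

So $h^{-2}-\varepsilon\in S(\Omega)$ for all large $N$. $\square$

**Remark 4.2.** We do not know whether $\Sigma$ itself is unbounded for these rings when $\Gamma$ is not a circle. Nor do we claim that the hypothesis of Theorem 3.2 is necessary.

## 5. Applications to Post-Critical Equilibrium States

We return to problem (1) and make the following assumption on $C:E\to E$.

**(C)** The mapping $C$ takes weakly convergent sequences to norm convergent ones, $C(\tau w)=\tau^3C(w)$ for $\tau\ge0$, and $\langle C(w),w\rangle>0$ for all nonzero $w\in K$.

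These are standard properties of the von Kármán operator of a clamped plate; see Ref. 13. Let $\mathcal B$ be the closure in $[0,\infty)\times E$ of the set of pairs $(\lambda,w)$ solving (1) with $w\ne0$. We call $\lambda$ a bifurcation point if $(\lambda,0)\in\mathcal B$.

**Theorem 5.1.** Suppose that (C) and the hypotheses of Theorem 3.2 hold.

(i) Every bifurcation point belongs to $\Sigma$. So none exceeds $\Lambda$.

(ii) There exist $\lambda^*\in\Sigma$ and a connected subset of $\mathcal B$ that contains $(\lambda^*,0)$ and contains a pair $(\lambda,w)$ for every $\lambda>\lambda^*$. Here $w\ne0$ whenever $\lambda\notin\Sigma$, and in particular whenever $\lambda>\Lambda$.

**Proof.** Let $\Pi$ be the metric projection onto $K$. Problem (1) is equivalent to the compact fixed-point equation

$$w=\Pi(\lambda Lw-C(w)).$$

(i) Suppose that $w_k=\Pi(\lambda_kLw_k-\tau_kC(w_k))$, where $0\le\tau_k\le1$, $\lambda_k\to\lambda$, and $0\ne w_k\to0$. Divide by $\|w_k\|$. Since $L$ is compact and $C(w)=O(\|w\|^3)$, a subsequence of $w_k/\|w_k\|$ converges to a unit vector $u=\Pi(\lambda Lu)$. Thus $\lambda\in\Sigma$.

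(ii) The preceding argument also shows that, for $\lambda\notin\Sigma$, the fixed point $0$ is isolated. Its Leray–Schauder index $i(\lambda)$ equals the degree of $w\mapsto w-\Pi(\lambda Lw)$ on the unit ball. Clearly $i(0)=1$.

Let $\lambda>\Lambda$, and define $q\in K^*$ by $\langle q,z\rangle=\int_\Omega z$. If $w=\Pi(\lambda Lw+\tau q)$ with $\tau\ge0$, then $w-\lambda Lw-\tau q\in K^*$. Theorem 3.2 gives $w=0$, and then $\tau=0$. By homotopy invariance,

$$i(\lambda)=0,\qquad\text{for all }\lambda>\Lambda.\tag{14}$$

Every solution of (1) satisfies

$$\|w\|^2+\langle C(w),w\rangle=\lambda\langle Lw,w\rangle.$$

Suppose that there were solutions with $\|w_k\|\to\infty$ and $\lambda_k$ bounded. A weak cluster point $z\in K$ of $w_k/\|w_k\|$ would satisfy $\langle Lz,z\rangle>0$ and $\langle C(z),z\rangle=0$, contrary to (C). Hence $\mathcal B_\mu=\mathcal B\cap\{\lambda\le\mu\}$ is compact for every $\mu$.

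Fix $\mu>\Lambda$. The closed sets $\mathcal A_0=\mathcal B\cap\{w=0\}$ and $\mathcal A_1=\mathcal B\cap\{\lambda=\mu\}$ are disjoint. Suppose that no connected subset of $\mathcal B_\mu$ meets both. By Whyburn's separation lemma (see Ref. 14), $\mathcal B_\mu$ is then the union of disjoint compact sets $\mathcal C_0\supset\mathcal A_0$ and $\mathcal C_1\supset\mathcal A_1$.

Choose a bounded relatively open neighborhood of $\mathcal C_0\cup([0,\mu]\times\{0\})$ in $[0,\mu]\times E$ whose closure misses $\mathcal C_1$. There is no solution on its relative boundary. Its sections at $\lambda=0$ and $\lambda=\mu$ contain only the zero solution. Hence $i(0)=i(\mu)$, contrary to (14).

Thus the set $\mathcal A(\mu)$ of points of $\mathcal A_0$ whose component in $\mathcal B_\mu$ reaches $\lambda=\mu$ is nonempty. It is compact, because a Hausdorff limit of continua in $\mathcal B_\mu$ is a continuum. It decreases as $\mu$ increases, because a continuum reaching beyond $\mu$ contains a subcontinuum of $\mathcal B_\mu$ that joins the same starting point to $\lambda=\mu$. So some point $(\lambda^*,0)$ belongs to all the sets $\mathcal A(\mu)$. Its component in $\mathcal B$ has the required properties. $\square$

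**Remark 5.1.** Part (i) and the continuation argument follow a known pattern, due to Rabinowitz (Ref. 14) for equations. For degree methods and global bifurcation in variational inequalities, see Quittner (Ref. 8) and Le and Schmitt (Ref. 9). The new information is the bound $\Lambda$ and formula (14).

Finally, we obtain a uniqueness result for buckled states. It includes the simplified plate model of Berger (Ref. 15), in which $C(w)=\langle Lw,w\rangle Lw$ after normalization.

**Corollary 5.1.** Let $\Omega$ be a clamped disk, or a nearly circular clamped plate as in Theorem 4.2, and suppose that (C) holds. Then $\lambda_1(\Omega)$ is the only bifurcation point of (1). The branch issuing from it contains a buckled state for every $\lambda>\lambda_1(\Omega)$. If $C(w)=\langle Lw,w\rangle Lw$, then (1) has exactly one nonzero solution for each $\lambda>\lambda_1(\Omega)$, and none for $\lambda\le\lambda_1(\Omega)$.

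**Proof.** The plate may be assumed convex, so the first two assertions follow from Theorems 4.2 and 5.1. For Berger's operator, a nonzero $w$ solves (1) if and only if it is a mode for the load $\lambda-\langle Lw,w\rangle$. By Theorem 4.2, this means that $w$ lies on the unique ray of modes and

$$\langle Lw,w\rangle=\lambda-\lambda_1(\Omega).\qquad\square$$
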